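# Consistency of Kernel-Based Reinforcement Learning by Riemann Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of Ormoneit and Sen's theorem that kernel-based reinforcement learning estimates the optimal value function consistently in the supremum norm. The state space is cut into cells that are small compared with the bandwidth, and Chebyshev's inequality controls the data in each cell. The numerator of the kernel average is then bounded by an upper Riemann sum of the kernel and the denominator by a lower one, and the two sums nearly cancel. The proof needs no empirical process theory, exponential inequality or bias-variance decomposition. It covers finite and infinite horizons, every admissible shrinkage rate, the boundary of the state space, and kernels that jump at the edge of their support.

**Keywords:** Reinforcement Learning, Markov Decision Process, Kernel Smoothing, Uniform Consistency, Riemann Sums

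## 1. Introduction

Kernel-based reinforcement learning replaces the unknown expectation in Bellman's equation by a local average of observed transitions. Ormoneit and Sen [11], who introduced the method, showed that its value function estimate converges uniformly, in probability, to the optimal value function. This is their Theorem 2. Its difficult ingredient is their Lemma 2, which controls the local average at all states at once. They split the error into bias and variance, compute the volume of the kernel, and bound the variance by an empirical process inequality from Rust [13]. We replace these steps by one application of Chebyshev's inequality and a comparison of two Riemann sums. The same argument handles two cases that their calculations pass over: states near the boundary, and kernels such as the box kernel whose extension by zero is not Lipschitz continuous.

In reinforcement learning, Domingues et al. [6] and Long, Li and Wu [10] treat the harder online problem for smooth monotone kernels, using martingale concentration and covering arguments. Wang [14] proves convergence of a related algorithm at a fixed bandwidth and then bounds its bias. In statistics, uniform consistency of kernel regression is classical [3], and we do not claim it as new. Standard proofs combine a covering with an exponential inequality, as in Hansen [9], or entropy bounds with Talagrand's inequality, as in Einmahl and Mason [7]. The Fourier method of Parzen [12] and Bierens [1] uses only second moments, as we do, but it needs an integrable Fourier transform and so does not apply directly to all the kernels of [11].

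The closest precedent for our argument is the approximation of a kernel by step functions in density estimation; see Devroye and Wagner [5], Devroye [4], and Wu and Wu [15]. Our simplification is to apply that idea one-sidedly to the ratio itself. Neither the numerator nor the denominator then has to be compared with its expectation. The contraction step is standard [8, 11, 13].

Sections 2 and 3 describe the model and the estimate, and Section 4 reduces consistency to a regression problem. Section 5 contains the main results. Section 6, which the main proof does not use, treats smaller bandwidths and rates. Assumptions and proofs follow the conclusions, in the Appendix.

## 2. Markov Decision Processes

The state space is $[0,1]^d$ and the action set $A$ is finite. Action $a$ moves the system from $x$ to a state $y$ with law $P_a(x,\cdot)$ and earns the reward $r(y,x,a)$. Given a discount factor $0<\alpha\le1$, define for bounded Borel functions $J$

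$$\Gamma_aJ(x)=\int[r(y,x,a)+\alpha J(y)]\,P_a(x,dy),\qquad \Lambda J=\max_{a\in A}\Gamma_aJ.$$

For a finite horizon $T$ with terminal reward $R$, the optimal value functions are $J_T^*=R$ and $J_t^*=\Lambda J_{t+1}^*$. For an infinite horizon we require $\alpha<1$, and $J^*$ is the bounded fixed point of $\Lambda$. The assumptions in Appendix A.1 hold throughout.

## 3. The Kernel-Based Estimate

For each action we observe $m$ independent transitions $(x_s,y_s)$ with uniformly distributed starting points. The dependence of these data on $a$ is left out of the notation. Given a mother kernel $\phi$ on $[0,1]$ and a bandwidth $b>0$, put

$$K(u)=\begin{cases}\phi(\|u\|),&\|u\|\le1,\\ 0,&\|u\|>1,\end{cases}\qquad K_x(z)=K\Big(\frac{z-x}{b}\Big).$$

The random operators of [11] are

$$\hat\Gamma_aJ(x)=\frac{\sum_sK_x(x_s)\,[r(y_s,x_s,a)+\alpha J(y_s)]}{\sum_sK_x(x_s)},\qquad \hat\Lambda J=\max_{a\in A}\hat\Gamma_aJ, \tag{1}$$

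where we use the customary convention $0/0=0$. Write

$$\Delta(J)=\max_{a\in A}\|\hat\Gamma_aJ-\Gamma_aJ\|_\infty .$$

As in [11], a shrinkage rate $b=b(m)$ is *admissible* if $\Delta(J)\xrightarrow{P}0$ as $m\to\infty$ for every Lipschitz function $J$.

## 4. Error Propagation in Approximate Dynamic Programming

The weights in (1) are non-negative and sum to at most one. Hence $\hat\Gamma_a$ and $\hat\Lambda$, like $\Gamma_a$ and $\Lambda$, are $\alpha$-Lipschitz in the supremum norm. The finite-horizon estimates are $\hat J_T=R$ and $\hat J_t=\hat\Lambda\hat J_{t+1}$. The infinite-horizon estimate $\hat J$ is the unique bounded fixed point of the contraction $\hat\Lambda$.

Inserting $\hat\Lambda J$ in the triangle inequality gives

$$\|\hat\Lambda J'-\Lambda J\|_\infty\le\alpha\|J'-J\|_\infty+\Delta(J).$$

Apply this backwards from $t=T$ in the finite-horizon case, and to the two fixed points in the infinite-horizon case. The result is

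$$\|\hat J_t-J_t^*\|_\infty\le\sum_{k=t+1}^T\Delta(J_k^*),\qquad \|\hat J-J^*\|_\infty\le\frac{\Delta(J^*)}{1-\alpha}. \tag{2}$$

Only non-random functions appear inside $\Delta$, so what remains is a question about kernel regression.

## 5. Consistency

Our first step is deterministic. On a grid whose mesh is a small fixed fraction of the bandwidth, the lower Riemann sum of the kernel is almost as large as the upper one, wherever the kernel is centered.

**LEMMA 1** *There is a constant $c\in(0,1]$, depending only on $d$ and $\phi$, with the following property. Let $0<\eta<1$ and $0<b\le1/2$, and partition $[0,1]^d$ into $N=\lceil\sqrt d/(c\eta b)\rceil^d$ equal cubic cells $B$. Then for every $x\in[0,1]^d$,*

$$\sum_B\inf_BK_x\ \ge\ (1-\eta)\sum_B\sup_BK_x\ >\ 0 .$$

The grid does not depend on $x$. A single event about the data in its cells therefore controls the kernel average at every state.

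**LEMMA 2** *Let $\eta$, $b$ and $N$ be as in Lemma 1. Let $(x_s,W_s)$, $s=1,\dots,m$, be independent and identically distributed, with $x_s$ uniform on $[0,1]^d$ and $0\le W_s\le1$. Suppose that $E[W_s\mid x_s]=h(x_s)$, where $0\le h\le1$ and $|h(z)-h(x)|\le\eta$ whenever $\|z-x\|\le2b$. Then, with probability at least $1-3N^2/(m\eta^2)$, the average*

$$\hat h(x)=\frac{\sum_sK_x(x_s)W_s}{\sum_sK_x(x_s)}$$

*has a positive denominator at every $x\in[0,1]^d$ and satisfies $\|\hat h-h\|_\infty\le4\eta$.*

To apply Lemma 2 we need the regression function to be continuous:

$$\Gamma_aJ\text{ is continuous for every }a\in A\text{ and every Lipschitz }J. \tag{F}$$

This Feller condition is not among the listed assumptions of [11], but the proof of Lemma 2 there uses the stronger property that $\Gamma_aJ$ is Lipschitz. The second part of the next theorem shows that (F) costs no generality.

**THEOREM 1** *(i) Under (F), every shrinkage rate with $b\to0$ and $mb^{2d}\to\infty$ is admissible. (ii) If any admissible rate exists, then (F) holds.*

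Part (i) includes all the rates identified in [11], namely those with $b\to0$ and $b^{d+1}\sqrt m\to\infty$. Together with (2), Theorem 1 gives the main result.

**THEOREM 2 (Ormoneit and Sen)** *For every admissible shrinkage rate, as $m\to\infty$,*

$$\|\hat J_t-J_t^*\|_\infty\xrightarrow{P}0\qquad(t=1,\dots,T)$$

*if the horizon is finite, and*

$$\|\hat J-J^*\|_\infty\xrightarrow{P}0$$

*if it is infinite.*

## 6. Smaller Bandwidths and Convergence Rates

Probability enters Lemma 2 at one point only. Using Bernstein's inequality there in place of Chebyshev's gives more, with no change to the rest of the argument.

**THEOREM 3** *Assume (F) and $b\to0$.*

*(i) If $mb^d/\log m\to\infty$, then $b$ is admissible and the convergence in Theorem 2 is almost sure.*

*(ii) If the optimal action-value functions $\Gamma_aJ^*$, respectively $\Gamma_aJ_t^*$, are Lipschitz and $mb^{2d+2}\ge\log m$ for large $m$, then the errors in Theorem 2 are almost surely $O(b)$.*

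The choice $b=m^{-1/(2d+4)}$ recovers the rate in Theorem 3 of [11]. The choice $b=(\log m/m)^{1/(2d+2)}$ is faster, so the optimality asserted there should be read as relative to that paper's error bounds. We do not claim that our rate is best possible.

## 7. Conclusions

The consistency of kernel-based reinforcement learning rests on three elementary facts: a histogram with enough data per cell is accurate, the upper and lower Riemann sums of the kernel are close, and the approximate Bellman operator does not expand errors. Because the same Riemann sum governs numerator and denominator, its value never has to be computed, even where the boundary cuts off part of the kernel.

## Appendix

### A.1. Assumptions

1. *The reward $r(\cdot,\cdot,a)$ is bounded and Borel. If $T<\infty$, the terminal reward $R$ is continuous.*

2. *Each $P_a$ is a time-homogeneous Borel transition kernel on $[0,1]^d$.*

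3. *For each $a$, the pairs $(x_s,y_s)$, $s=1,\dots,m$, are independent, $x_s$ is uniform on $[0,1]^d$, and $y_s$ has conditional law $P_a(x_s,\cdot)$.*

4. *The mother kernel $\phi:[0,1]\to[0,\infty)$ has Lipschitz constant $L$ and integral one.*

These are the assumptions of [11], except that we need neither a Lipschitz reward nor a transition density, and that we state the continuity of $R$. In [11], the regularity of $R=J_T^*$ belongs to the smoothness of the value functions presumed in Section 5 and used in the proof. Remark 1 shows that it cannot simply be dropped. The probability space is taken to be complete, so that suprema over $x$ are measurable.

### A.2. Proofs of Theorems and Lemmata

**Proof of Lemma 1:** Let $0<\delta\le1$. On any set of diameter at most $\delta$ that contains $u$, the oscillation $\sup K-\inf K$ is at most

$$g_\delta(u)=L\delta\,\mathbb 1(\|u\|\le1)+\|\phi\|_\infty\,\mathbb 1(1-\delta\le\|u\|\le1+\delta).$$

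Indeed, unless $u$ lies in the indicated shell, the set is entirely inside or entirely outside the unit ball. The shell has volume $O(\delta)$, so $\int_{\mathbb R^d}g_\delta\le C\delta$ for a constant $C=C(d,\phi)$.

Put $\kappa=2^{-d}\int_{\mathbb R^d}K>0$, $c=\min(1,\kappa/C)$ and $\delta=c\eta$. Each cell has volume $1/N$ and diameter at most $\delta b$. Hence

$$\frac1N\sum_B\Big(\sup_BK_x-\inf_BK_x\Big)\le\int_{\mathbb R^d}g_\delta\Big(\frac{z-x}b\Big)\,dz\le\eta\kappa b^d .$$

Since $b\le1/2$, the unit cube contains one of the $2^d$ orthants of the ball of radius $b$ about $x$. By the symmetry of $K$,

$$\frac1N\sum_B\sup_BK_x\ge\int_{[0,1]^d}K_x(z)\,dz\ge\kappa b^d .$$

These two inequalities give the claim. ∎

**Proof of Lemma 2:** For each cell $B$ and each $V\in\{1,\,W,\,1-W\}$, let

$$H_B(V)=\frac Nm\sum_{s=1}^mV_s\,\mathbb 1(x_s\in B).$$

Its mean is the average over $B$ of $1$, $h$ or $1-h$, respectively. Its variance is at most $N^2P(x_1\in B)/m=N/m$. By Chebyshev's inequality, all $3N$ of these variables are within $\eta$ of their means with probability at least $1-3N^2/(m\eta^2)$. We work on this event.

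Take any $x$ and put $U=\sum_B\sup_BK_x$. By Lemma 1, the denominator satisfies

$$\frac Nm\sum_sK_x(x_s)\ \ge\ \sum_BH_B(1)\inf_BK_x\ \ge\ (1-\eta)^2\,U\ >\ 0 .$$

Cells have diameter at most $b$, so a cell with $\sup_BK_x>0$ lies within distance $2b$ of $x$. For such a cell $H_B(W)\le h(x)+2\eta$. Thus the numerator satisfies

$$\frac Nm\sum_sK_x(x_s)W_s\ \le\ \sum_BH_B(W)\sup_BK_x\ \le\ (h(x)+2\eta)\,U .$$

On dividing, $U$ cancels and we obtain $(1-\eta)^2\,\hat h(x)\le h(x)+2\eta$. Since $0\le\hat h(x)\le1$, this gives $\hat h(x)\le h(x)+4\eta$. The same argument for $1-W$ gives $1-\hat h(x)\le1-h(x)+4\eta$. ∎

**Proof of Theorem 1:** Fix an action $a$ and a Lipschitz function $J$.

(i) Choose $D>0$ with $|r(y,x,a)+\alpha J(y)|\le D$ for all $x,y$, and set

$$W_s=\frac{D+r(y_s,x_s,a)+\alpha J(y_s)}{2D},\qquad h=\frac{D+\Gamma_aJ}{2D}.$$

Fix $0<\eta<1$. Since $h$ is uniformly continuous and $b\to0$, Lemma 2 applies for all large $m$ and yields

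$$P\big(\|\hat\Gamma_aJ-\Gamma_aJ\|_\infty>8D\eta\big)\le\frac{3N^2}{m\eta^2}. \tag{3}$$

For fixed $\eta$ we have $N=O(b^{-d})$, so the right side tends to zero. As $\eta$ is arbitrary and $A$ is finite, $\Delta(J)\xrightarrow{P}0$.

(ii) Adding a constant to $J$ only shifts $\Gamma_aJ$ by a constant, so we may assume $\Gamma_aJ\ge1$. Fix $x$ and $0<\varepsilon<1$. For large $m$, admissibility gives $\|\hat\Gamma_aJ-\Gamma_aJ\|_\infty<\varepsilon$ with positive probability. Almost surely, no $x_s$ is at distance exactly $b$ from $x$.

Choose a sample with both properties. The numerator and denominator in (1) are then continuous at $x$, and the denominator is non-zero there because $\hat\Gamma_aJ(x)>0$. Thus $\Gamma_aJ$ is uniformly within $\varepsilon$ of a function that is continuous at $x$. Since $\varepsilon$ is arbitrary, $\Gamma_aJ$ is continuous at $x$. ∎

**Proof of Theorem 2:** Condition (F) holds by Theorem 1(ii). Lipschitz functions are dense in $C([0,1]^d)$, and

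$$\|\Gamma_aJ-\Gamma_aJ'\|_\infty\le\|J-J'\|_\infty,\qquad\Delta(J)\le\Delta(J')+2\|J-J'\|_\infty .$$

Hence, for every continuous $J$, the function $\Gamma_aJ$ is continuous and $\Delta(J)\xrightarrow{P}0$. In particular $\Lambda$ preserves continuity, so $J_t^*=\Lambda^{T-t}R$ and the uniform limit $J^*=\lim_n\Lambda^n0$ are continuous. The right sides in (2) therefore tend to zero in probability. ∎

**Proof of Theorem 3:** Bernstein's inequality [2, Chapter 2] states that independent centered variables $\xi_s$ with $|\xi_s|\le\beta$ and variance at most $\sigma^2$ satisfy

$$P\Big(\Big|\frac1m\sum_{s=1}^m\xi_s\Big|>\eta\Big)\le2\exp\Big(-\frac{m\eta^2}{2\sigma^2+2\beta\eta/3}\Big).$$

For $H_B(V)$ we may take $\beta=\sigma^2=N$. The failure probability in Lemma 2, and hence the right side of (3), can therefore be replaced by

$$6N\exp\big(-m\eta^2/(3N)\big). \tag{4}$$

The derivation of (3) used only that $J$ is bounded and $\Gamma_aJ$ is continuous. By the density argument in the preceding proof, it also applies to $J^*$ and $J_t^*$.

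(i) For fixed $\eta$ we have $N=o(m/\log m)$, so (4) is summable in $m$. This gives admissibility, and the Borel–Cantelli lemma and (2) give almost sure convergence.

(ii) Take $\eta=\lambda b$. Here the constant $\lambda\ge\max(3,2\sqrt d/c)$ is chosen to be at least twice the Lipschitz constant of each of the finitely many functions $h$ involved. For large $m$, Lemma 2 applies and $N\le b^{-2d}\le m$. Thus (4) is at most $6m\exp(-3mb^{2d+2})\le6m^{-2}$. The Borel–Cantelli lemma and (2) finish the proof. ∎

### A.3. Remarks on the Assumptions

**Remark 1.** Some regularity of $R$ is necessary. Take $d=1$, one action, $r=0$ and $\alpha=1$. Let $R$ be the indicator of a dense open set $G\subset[0,1]$ of measure $1/2$. To move from $x$, draw $\xi$ uniformly from $[0,1]$. The next state is $\xi$ if $x=0$, and is uniform on $G\cap(\xi-x,\xi+x)$ if $x>0$.

These transitions have densities. Condition (F) holds at $x>0$ by dominated convergence, and at $0$ because the next state is within $x$ of $\xi$. So admissible rates exist. Nevertheless $J_{T-1}^*(0)=1/2$, whereas $\hat J_{T-1}(0)\in\{0,1\}$ almost surely.

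**Remark 2.** The formal assumptions and calculations of [11] concern compactly supported kernels, but the Gaussian kernel is mentioned there as an illustration. Our proof also covers $K(u)=e^{-\|u\|^2/2}$. In Lemma 1, use

$$g_\delta(u)=\delta\sup_{\|v-u\|\le1}\|\nabla K(v)\|,\qquad\kappa=2^{-d}\int_{\|u\|\le1}K(u)\,du .$$

In Lemma 2, replace $2b$ by $\rho b$, with $\rho=\rho(\eta)$ so large that

$$\int_{\|u\|>\rho-1}\ \sup_{\|v-u\|\le1}K(v)\,du\le\eta\kappa .$$

Cells not contained in the ball of radius $\rho b$ about $x$ then contribute at most $N\eta\kappa b^d\le\eta U$ to $U$, and they have $H_B(V)\le2$. The bound $4\eta$ becomes $6\eta$, and Theorems 1 and 2 follow as before.
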